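\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\st}{ST}
\def\Rset{\mathbb R}
\def\Binf{\mathcal B_\infty}
\renewcommand\labelenumi{(\roman{enumi})}

\title{A short proof of weight coupling for unfolded sparse coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Learned ISTA (LISTA) is a neural network that approximates Lasso solutions.
Ablin, Moreau, Massias and Gramfort proved that if its parameters converge and its outputs converge to Lasso solutions, then its limiting layer is an ISTA iteration with some step size.
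In this paper, we give a simpler proof of their theorem, in which each column of the limiting weights is identified from two inputs.
The first input is the corresponding atom of the dictionary, and shows that the column has inner product one with this atom.
The second input is the column itself, and shows that its norm is at most one.
The column therefore equals the atom.
Both facts come from one triangle inequality, and pointwise convergence of the outputs is enough.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparse coding represents a signal $x \in \Rset^n$ with a few columns, called atoms, of a dictionary $D \in \Rset^{n \times m}$.
Its usual convex formulation is the Lasso \citep{Tibshirani1996}, which for $\lambda > 0$ asks for a minimizer of
\begin{equation}
    \label{eq:lasso}
    F_x(z) \triangleq \frac12 \|x - Dz\|^2 + \lambda \|z\|_1 \enspace.
\end{equation}
The Iterative Shrinkage-Thresholding Algorithm (ISTA, \citealt{Daubechies2004}) finds one by alternating gradient steps and soft-thresholding.
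\citet{Gregor2010} turned these iterations into the layers of a network with trainable weights, known as LISTA.

Several works ask how much freedom is left in the weights of such a network once it is required to converge.
For the recovery of sparse signals, \citet{Xin2016} and \citet{Chen2018} showed that the two matrices of a layer must be tied, respectively for hard thresholding and, asymptotically, for soft thresholding.
For the minimization of $F_x$, \citet[Theorem~4.4]{Ablin2019} showed that the remaining matrix must align with $D$, so that only a step size is free in the limit.
Later, \citet{Liu2023} obtained necessary conditions for general learned optimizers, which do not single out $D$.
The only proof of the alignment theorem that we know of is the original one.
It solves the Lasso on a family of perturbations of each atom, whose size depends on the coherence of $D$, and recovers the weights from the resulting linear equations.

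In this article, we dispense with the perturbations by giving the network \emph{its own weights} as inputs.
In Section~\ref{sec:residual}, we bound from below the correlation between an input and its Lasso residual.
In Section~\ref{sec:coupling}, we use this bound at two inputs to prove the theorem (Theorem~\ref{thm:coupling}).
The argument is given in full and relies on none of the works cited.

\section{Notation and Framework}
\label{sec:framework}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $M_j$ for the $j$-th column of a matrix $M$, and $e_j$ for the $j$-th canonical vector of $\Rset^m$.
The set $\partial|a|$ is $\{\sign a\}$ if $a \neq 0$ and $[-1,1]$ if $a = 0$.
Soft-thresholding at level $u > 0$ acts on each coordinate by $\st(a,u) = \sign(a)\max(|a|-u,0)$.
Separating the cases $a>0$, $a<0$ and $a=0$ gives
\begin{equation}
    \label{eq:st}
    a = \st(a+b,u) \iff b \in u\,\partial|a| \enspace.
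\end{equation}

\paragraph{Framework}
We keep the setting of \citet{Ablin2019} throughout.
The atoms have unit norm and are \emph{non-duplicated}, meaning as in their Lemma~4.2 that $D_k \neq \pm D_j$ for $k \neq j$.
The regularization satisfies $0 < \lambda < 1$, and inputs belong to the \emph{equiregularization} set
\begin{equation}
    \Binf \triangleq \{x \in \Rset^n : \|D^\top x\|_\infty = 1\} \enspace,
\end{equation}
which contains every atom.
We assume nothing on the rank of $D$ or on the uniqueness of minimizers.
We only need the necessary half of the classical optimality conditions.

\begin{lemma}[First-order condition]
    \label{lemma:kkt}
    If $z \in \argmin F_x$, its residual $r = x - Dz$ satisfies
    \begin{equation}
        \label{eq:kkt}
        D_k^\top r \in \lambda\,\partial|z_k| \quad \text{for all } k \enspace.
    \end{equation}
\end{lemma}
\begin{proof}
    The one-sided derivatives of $F_x$ at $z$ along $\pm e_k$ are non-negative.
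    They equal $\pm(\lambda \sign z_k - D_k^\top r)$ if $z_k \neq 0$, and $\lambda \mp D_k^\top r$ otherwise.
\end{proof}

\section{A lower bound for Lasso residuals}
\label{sec:residual}

An input is the sum of its residual and of the weighted atoms.
The next lemma is the triangle inequality for this sum.

\begin{lemma}[Correlation with the residual]
    \label{lemma:residual}
    Let $x \in \Binf$, $z \in \argmin F_x$ and $r = x - Dz$.
    Then $x^\top r \geq \lambda\|x\|$.
    Moreover, if $x = D_j$, then $z = (1-\lambda)e_j$.
\end{lemma}
\begin{proof}
    Since $\|D^\top x\|_\infty > \lambda$, condition~\eqref{eq:kkt} rules out $z = 0$.
    Thus $|D_k^\top r| = \lambda$ for some $k$, and $\|r\| \geq \lambda$.
    From $x = r + \sum_k z_k D_k$ and \eqref{eq:kkt}, we get
    \begin{equation}
        \label{eq:triangle}
        x^\top r = \|r\|^2 + \lambda \sum_k |z_k|
        \;\geq\; \lambda \Big( \|r\| + \sum_k \|z_k D_k\| \Big)
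        \;\geq\; \lambda \|x\| \enspace.
    \end{equation}
    If $x = D_j$, then $x^\top r \leq \lambda = \lambda\|x\|$ by \eqref{eq:kkt}.
    The triangle inequality is then tight, so each $z_k D_k$ is a non-negative multiple of $D_j$.
    As the atoms are non-duplicated, $z = z_j e_j$ with $z_j > 0$, and $\lambda = D_j^\top r = 1 - z_j$.
\end{proof}

Both parts of the lemma are close to known facts.
That $(1-\lambda)e_j$ is a solution at $x = D_j$ is the unperturbed case of \citet[Lemma~4.2]{Ablin2019}.
The inequality can also be derived from the description of $r$ as the projection of $x$ onto $\{u : \|D^\top u\|_\infty \leq \lambda\}$ \citep{Tibshirani2012}, which underlies screening rules such as those of \citet{Wang2015}.
Our contribution is the choice of the input to which it is applied.

\section{Weight coupling in unfolded algorithms}
\label{sec:coupling}

\paragraph{Network architecture}
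Like \citet{Ablin2019}, we use the tied layers of \citet{Chen2018}.
A parameter $\theta = (W,\alpha,\beta)$, with $W \in \Rset^{n\times m}$ and $\alpha,\beta > 0$, defines the layer
\begin{equation}
    \label{eq:layer}
    \phi_\theta(z,x) = \st\big(z - \alpha W^\top(Dz - x),\, \beta\lambda\big) \enspace.
\end{equation}
A sequence $(\theta^{(t)})_{t \geq 0}$ defines networks of every depth, with outputs
\begin{equation}
    \label{eq:recursion}
    z^{(0)}(x) = 0 \enspace, \qquad z^{(t+1)}(x) = \phi_{\theta^{(t)}}\big(z^{(t)}(x), x\big) \enspace.
\end{equation}
When $\frac{\alpha}{\beta}W = D$, the layer is an ISTA iteration with step size $\beta$, also called a Step-LISTA layer.

\paragraph{Asymptotic weight coupling}
We now prove Theorem~4.4 of \citet{Ablin2019}.
Their statement asks for the convergence in (ii) to be uniform over $\Binf$, so it is contained in the following one.

\begin{theorem}
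    \label{thm:coupling}
    Let $0 < \lambda < 1$, and let the atoms of $D$ be non-duplicated and of unit norm.
    Suppose that
    \begin{enumerate}
        \item $\theta^{(t)}$ tends to a parameter $\theta^* = (W^*,\alpha^*,\beta^*)$,
        \item for each $x \in \Binf$, $z^{(t)}(x)$ tends to some minimizer of $F_x$.
    \end{enumerate}
    Then $\frac{\alpha^*}{\beta^*}W^* = D$.
\end{theorem}
\begin{proof}
    Put $V = \frac{\alpha^*}{\beta^*}W^*$ and fix $j$.
    For $x \in \Binf$, let $z = \lim_t z^{(t)}(x)$ and $r = x - Dz$.
    The layer is continuous in $(\theta,z)$, so \eqref{eq:recursion} gives $z = \st(z + \beta^* V^\top r, \beta^*\lambda)$ in the limit.
    By \eqref{eq:st},
    \begin{equation}
        \label{eq:fixed}
        V_j^\top r \in \lambda\,\partial|z_j| \enspace.
    \end{equation}

    \emph{First input: $x = D_j$.}
    Lemma~\ref{lemma:residual} gives $z_j > 0$ and $r = \lambda D_j$, so \eqref{eq:fixed} reads $V_j^\top D_j = 1$.
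    In particular, $D^\top V_j \neq 0$.

    \emph{Second input: $x = V_j / \|D^\top V_j\|_\infty$.}
    Lemma~\ref{lemma:residual} and \eqref{eq:fixed} give $\lambda\|V_j\| \leq V_j^\top r \leq \lambda$, so $\|V_j\| \leq 1$.

    Therefore $\|V_j - D_j\|^2 = \|V_j\|^2 - 2 + 1 \leq 0$.
\end{proof}

Geometrically, the first input puts $V_j$ on the hyperplane tangent to the unit ball at $D_j$.
This is the normalization that \citet{Liu2019} impose on their analytic weights.
The second input puts $V_j$ in the ball, which meets the hyperplane only at $D_j$.

\paragraph{Comparison with the original proof}
Two ideas come from \citet{Ablin2019}: passing to a fixed point of the limiting layer, and testing this layer on an atom.
For the first, we only observe that continuity can replace their compactness and Lipschitz estimates.

The real difference is in how the component of $V_j$ orthogonal to $D_j$ is shown to vanish.
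The original proof introduces the coherence $c = \max_{k \neq j}|D_k^\top D_j|$ and the inputs $D_j + \varepsilon$, with $\varepsilon \perp D_j$ and $\|\varepsilon\| < \lambda(1-c)$.
One must check that these inputs lie in $\Binf$, solve the Lasso at each of them by bounding the correlations with all other atoms, and use the fact that the residuals span $\Rset^n$.
One also needs these solutions to be unique, because (ii) provides a single minimizer per input; this is true, but left implicit there.
All of this is replaced by the one line devoted to the second input, at which the Lasso is never solved.
No separate uniqueness argument is needed, as Lemma~\ref{lemma:residual} holds for every minimizer.

The saving comes from letting an input depend on the weights.
With fewer than $n$ inputs chosen in advance, \eqref{eq:fixed} cannot determine $V_j$, since it remains true when a vector orthogonal to all the residuals is added to $V_j$.

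\paragraph{Example}
Opposite atoms do have to count as duplicates.
Take $n=1$, $D = (1,\,-1)$, and $W = (1,\,0)$, $\alpha=\beta=1$ in every layer.
For $x \in \Binf = \{\pm1\}$ and $t \geq 1$, the output $z^{(t)}(x) = (1-\lambda)x\,e_1$ minimizes $F_x$, although $W \neq D$.

\paragraph{Approximate coupling}
Because the coherence has left the proof, the same two inputs give an error bound that does not depend on it.
This by-product plays no role in Theorem~\ref{thm:coupling}.

\begin{proposition}[Approximate fixed points]
    \label{prop:approx}
    Let $\theta = (W,\alpha,\beta)$, and let $0 \leq \eta < 1$ satisfy $\beta\lambda\eta < 1-\lambda$.
    Suppose that for each $x \in \Binf$, some $z \in \argmin F_x$ satisfies $\|\phi_\theta(z,x) - z\|_\infty \leq \beta\lambda\eta$.
    Then $\|\frac{\alpha}{\beta}W_j - D_j\|^2 \leq 4\eta + \eta^2$ for all $j$.
\end{proposition}
\begin{proof}[Sketch of proof (full proof in Appendix~\ref{sec:proof:approx})]
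    With $V = \frac{\alpha}{\beta}W$, the two inputs now give $V_j^\top D_j \geq 1-\eta$ and $\|V_j\| \leq 1+\eta$.
\end{proof}

\section{Conclusion}

We derived the weight coupling theorem of \citet{Ablin2019} from the triangle inequality~\eqref{eq:triangle}, used once at an atom and once at the matching column of the limiting weights.
The proof requires only pointwise convergence, and uses it at no more than $2m$ inputs.
If the limiting layer of a LISTA network is not a Step-LISTA layer, the network therefore fails to solve the Lasso either on an atom or on a rescaled column of its own limiting weights.

\appendix

\section{Proof of Proposition~\ref{prop:approx}}
\label{sec:proof:approx}

\begin{proof}
    Put $V = \frac{\alpha}{\beta}W$ and fix $j$.
    For $x \in \Binf$, let $z$ be the minimizer given by the hypothesis, $r = x - Dz$ and $z' = \phi_\theta(z,x)$.
    Applying \eqref{eq:st} with $a = z'_j$, $b = z_j - z'_j + \beta V_j^\top r$ and $u = \beta\lambda$ shows that $V_j^\top r$ lies within $\lambda\eta$ of the set $\lambda\,\partial|z'_j|$.

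    For $x = D_j$, Lemma~\ref{lemma:residual} gives $r = \lambda D_j$ and $z'_j \geq 1 - \lambda - \beta\lambda\eta > 0$, so $V_j^\top D_j \geq 1-\eta > 0$.
    For $x = V_j/\|D^\top V_j\|_\infty$, it gives $\lambda\|V_j\| \leq V_j^\top r \leq \lambda(1+\eta)$.
    Hence
    \[
        \|V_j - D_j\|^2 \leq (1+\eta)^2 - 2(1-\eta) + 1 = 4\eta + \eta^2 \enspace. \qedhere
    \]
\end{proof}

\end{document}
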